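# Online Short Video Ordering and Transmission Scheduling in Peer-to-Peer CDNs: Approaching Ratio 1−1/e with Long Playlists

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-to-Peer Content Delivery Networks (PCDNs) lower the cost of short video delivery by moving requests to peers that serve only a few users at a time. Gao, Li and Zhao showed that, when all users are known in advance, reordering their playlists removes every conflict between time slots. We ask what remains of this benefit when each playlist must be issued before the next user is seen. All users share a horizon of $T$ slots, the input is independent of the server's random choices, and performance is the fraction of the optimal cost saving that is obtained. We develop Calibrated Shortlist Ranking (CSR), a randomized polynomial-time algorithm with competitive ratio at least $1-1/e-6T^{-1/3}$ for any caches, peer costs and capacities, and any numbers of users and peers. No online algorithm exceeds $1-1/e$, even with the slot constraints removed. Deterministic algorithms, in contrast, gain nothing from long playlists: with peers of capacity $d$, their optimal ratio is exactly $1-(1+1/d)^{-d}$ for every $T$. We also give a simple randomized algorithm with ratio $0.53$ for every $T$. For unit-capacity peers and $T\ge2$, the best earlier guarantee that we know of is $1/2$.

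## 1. Introduction

Short video providers reduce their delivery costs by serving part of their traffic from home routers and similar peers. A peer stores few videos and supports few simultaneous transmissions, and whatever it cannot serve goes to an expensive CDN node. Gao, Li and Zhao [1] observed that the server controls the order of each playlist and can use it to stagger demand. They solved the resulting Optimal Video Ordering and Transmission Scheduling (OVOTS) problem exactly. A minimum-cost flow assigns requests to peers as if there were no time slots, and Kőnig's edge coloring theorem then supplies the slots at no extra cost.

However, both steps need every user's recommendations before any playlist is issued. The flow step reroutes earlier requests, and the coloring step reorders earlier playlists. A server that answers users one at a time can do neither. This raises a natural question: **are the time slots still free when playlists are issued online?**

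Existing methods do not answer it. Without slots, the problem is online matching, whose optimal competitive ratio is $1-1/e$ [2, 3]. With slots, each user takes a bundle of (peer, slot) pairs. Greedy allocation of bundles gives $1/2$ [6], and the primal-dual methods for bundles approach $1-1/e$ only as capacities grow [7, 8]. The capacity of a (peer, slot) pair is small however long the playlists are.

In this paper, we show that the slots are asymptotically free for a randomized server, but not for a deterministic one. Our algorithm runs a separate online matching process in each slot. These processes compete for each user's videos. We coordinate them by *offsets*, under which every unplaced video is selected with almost the same probability, although the selection still responds to which peers are free. Each selection is also restricted to a small random *shortlist*, which limits the correlation between users.

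We keep the slotted model of [1], with $T$ videos per user, and measure the saving relative to serving everything from the CDN. Randomized guarantees are against an oblivious adversary. Our main result (Theorem 1) is that Calibrated Shortlist Ranking (CSR) has competitive ratio at least
$$1-1/e-6T^{-1/3}.$$
It allows unit capacities and unequal costs, and it needs no relation between $T$ and the size of the system.

Finally, we evaluate this guarantee against worst-case limits and simpler designs. The constant $1-1/e$ is optimal (Theorem 2). With peers of capacity $d$, the best deterministic ratio is $1-(1+1/d)^{-d}$ for every $T$ (Theorem 3). Uniformly random ordering can achieve $0.53$ for every $T$, but with unit capacities and large $T$ it stays below $0.584$ under every online scheduler (Theorem 4). We do not determine the exact randomized ratio for a fixed $T\ge2$.

Section 2 reviews earlier work, and Section 3 defines the online problem. Section 4 constructs and analyzes CSR. Section 5 proves the comparison results, and Section 6 concludes.

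## 2. Background and Motivation

### 2.1 Video Ordering in Peer-to-Peer CDNs

The theorem of [1] states that a peer with concurrent capacity $d$ can be treated as a single resource of capacity $dT$ without changing the offline optimum. We call the latter problem the *flow relaxation*. Online reordering of playlists also appears in SILC [17], with a different aim: it brings requests for the same video together to improve caching.

The flow relaxation is well understood online. Ranking [2] and its weighted version [3] achieve $1-1/e$. For identical peers, the deterministic Balance algorithm [5] achieves $1-(1+1/(dT))^{-dT}$, which tends to $1-1/e$ with $T$. If the equivalence of [1] survived online, Balance would therefore suffice for long playlists.

### 2.2 The Difficulty of Issuing Playlists Online

One could try to run both phases of [1] online. Simple graphs with $n$ vertices and maximum degree $\Delta=\omega(\log n)$ can be edge-colored online with $(1+o(1))\Delta$ colors [10, 11]. The user-peer graph, however, is a multigraph, and its degree $T$ need not grow with the system. For bipartite multigraphs, Naor, Srinivasan and Wajc [12] use $1.533\Delta$ colors, again for $\Delta=\omega(\log n)$. Keeping a random $T$ of these colors after an online flow phase gives a guarantee below $1/2$. Nor does $1-1/e$ extend automatically to other allocation problems with small capacities. It fails for budgeted allocation with general bids [13].

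We borrow several ideas. The exponential bids come from [3], and the gain splitting and deletion argument come from [4]. Building a coloring by successive online matchings follows [10]. Our offset update is a stochastic dual subgradient, or virtual queue, update [16]. The new step is to combine offsets with shortlists, so that each slot keeps the Ranking guarantee while leaving a balanced instance to the later slots.

## 3. System model and problem formulation

### 3.1 Application scenario

Users ask for their playlists one at a time, before a common playback horizon begins. The server answers each user immediately and never revises an answer.

A small example shows the new difficulty. Let $T$ be even, and take three peers of capacity one. For $i=1,2,3$, user $i$ requests $T/2$ videos cached only at peer $i$ and $T/2$ videos cached at no peer. Suppose that the server offloads all the cached videos. The three sets of busy slots then have pairwise intersections of total size at least $T/2$.

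A fourth user now picks two peers at random and requests, for each of them, $T/2$ videos cached only there. In expectation, both peers are busy in at least $T/6$ slots, and in those slots the user must use the CDN. Offline, every cached request can be offloaded. The loss comes entirely from ordering, and its share does not vanish as $T$ grows.

### 3.2 System description

Peer $n\in\{1,\dots,N\}$ caches a set $S_n$ of videos, serves at most $d_n\ge1$ users per slot, and charges $c_n$ per video. Node $0$ is the CDN. It holds every video, has unlimited capacity, and charges $c_0>c_n$. Serving a video from peer $n$ thus saves $w_n=c_0-c_n$. The server knows these data and $T$.

Users $u=1,\dots,U$ arrive in order, and $U$ is unknown. User $u$ reveals a set $R_u$ of $T$ videos. A *request* is a pair $(u,v)$ with $v\in R_u$. We write $\Gamma=1-1/e$ and $x^+=\max\{x,0\}$.

### 3.3 Problem formulation

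In *online OVOTS*, when user $u$ arrives, the server fixes a bijection from $R_u$ to the slots $1,\dots,T$. It also assigns each video to a node that holds it. Peer $n$ may receive at most $d_n$ requests in each slot.

Let $\mathrm{ALG}$ be the total saving, so that the delivery cost is $c_0UT-\mathrm{ALG}$. Let $\mathrm{OPT}$ be the largest offline saving. An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}$ on every fixed input.

**Problem Equivalent Transformation.** As in [1], peer $n$ can be replaced by $d_n$ copies of capacity one. This changes neither the online nor the offline problem. In Section 4, "peer" means one of these $N'=\sum_n d_n$ copies. Users with no video cached at any peer are served by the CDN and omitted. For every other user, let $\hat w_u$ be the largest $w_n$ among peers that cache a video of $R_u$. Then $\hat w_u\le\mathrm{OPT}$.

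## 4. Theoretical Analysis and Proposed Algorithm

We first construct the CSR schedule slot by slot, which is the convenient order for the analysis. Section 4.3 computes the same schedule online. The claimed bound is trivial for $T<8$, so assume $T\ge8$ and set
$$K=\lceil T^{1/3}\rceil\ge2,\qquad \delta=T^{-2},\qquad \eta_u=\frac{\hat w_u}{T^2u^2},\qquad M_u=3T^8u^2 .$$

### 4.1 Slot Process Construction

Let $R_u^t$ be the videos of user $u$ not placed in slots $1,\dots,t-1$. It has size $m_t=T-t+1$. In slot $t$, all peers start free and the users are processed in order. All random draws below use fresh randomness.

**Bids.** Each peer draws a rank $y_n$ uniformly from $[0,1]$ and bids $b_n=w_n(1-e^{y_n-1})$. The CDN bids $b_0=0$ and is always free.

**Selection.** User $u$ has an offset $\lambda_v$ for each $v\in R_u^t$. An *option* is a pair $(v,n)$ such that $v\in R_u^t$ and node $n$ holds $v$. Its score is $b_n-\lambda_v$, and it is *available* if $n$ is free. Options are ordered by decreasing score, with ties broken by a fixed order.

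The user's *shortlist* consists of $K$ independent uniform samples from $R_u^t$. The user takes the first available option whose video is shortlisted. That video is placed in slot $t$. If the option uses a peer, that peer is no longer free.

**Calibration.** The offset vector $\lambda_u^t$ is computed from $M_u$ *rehearsals*. Start with $\lambda^{(1)}=0$. Rehearsal $i$ simulates slot $t$ for users $1,\dots,u$ with fresh ranks and shortlists. Each earlier user $u'$ uses its final offsets $\lambda_{u'}^t$, while $u$ uses $\lambda^{(i)}$. If $u$ selects video $v^{(i)}$, set
$$\lambda^{(i+1)}_v=\lambda^{(i)}_v+\eta_u\Big(\mathbb I(v=v^{(i)})-\frac1{m_t}\Big),\qquad v\in R_u^t. \tag{1}$$
Finally, set $\lambda_u^t=\lambda^{(I)}$, where $I$ is uniform in $\{1,\dots,M_u\}$.

Each offset vector has coordinate sum zero. Given the earlier slots, the offsets are independent of the actual ranks and shortlists of slot $t$. This allows us to use the standard deletion property.

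**Lemma 1.** *Fix the offsets, bids and shortlists of a slot. Run it with and without peer $n$, and let $F$ and $F^-$ be the respective sets of free peers. Then $F^-\subseteq F$ at all times, and $F=F^-\cup\{n\}$ until $n$ is used.*

*Proof.* Use induction over the users. If the option taken in the first run is available in the second, the second run takes it too. Otherwise, the first run removes a peer outside $F^-$. Both cases preserve both claims. ∎

### 4.2 Competitive Analysis

**Theorem 1.** *On every fixed instance of online OVOTS, CSR satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\big(1-1/e-6T^{-1/3}\big)\,\mathrm{OPT}.$$

*Proof.* Fix an optimal offline schedule. Let $O_n$ be the requests that it assigns to peer $n$, and let $\mu_n=|O_n|/T\le1$. The sets $O_n$ are disjoint, and $\mathrm{OPT}=T\sum_n w_n\mu_n$. Define the *residual load*
$$W_{n,t}=\frac{|\{(u,v)\in O_n: v\in R_u^t\}|}{m_t}.$$
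Parts (1)–(3) bound the saving in slot $t$ in terms of these loads. Part (4) shows that the loads stay close to $\mu_n$, and part (5) sums over the slots.

Let $\mathcal H_t$ contain all the randomness of slots $1,\dots,t-1$, for all users. It determines every $R_u^t$. In parts (1)–(3), we fix $t$, condition on $\mathcal H_t$, and write $m=m_t$.

**(1) Selections are nearly uniform.** Fix a user $u$, with offsets $\lambda=\lambda_u^t$, and let $v^*$ be the video that it actually selects. We claim that
$$\Big|\Pr[v^*=v]-\frac1m\Big|\le\frac\delta m\quad(v\in R_u^t),\qquad \mathbb E[\lambda_{v^*}]\ge-\frac{\eta_u}2. \tag{2}$$

Condition also on the offsets of the earlier users, and write $\eta=\eta_u$ and $M=M_u$. Given $\lambda^{(i)}$, rehearsal $i$ is distributed as the actual run with those offsets. Hence $(\lambda,v^*)$ has the same law as $(\lambda^{(I)},v^{(I)})$. Since the offsets sum to zero, (1) gives
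$$0\le\|\lambda^{(M+1)}\|_2^2\le2\eta\sum_{i=1}^M\lambda^{(i)}_{v^{(i)}}+M\eta^2. \tag{3}$$
Taking expectations proves the second claim in (2).

Let $v'$ be the first sample on the user's shortlist in rehearsal $i$. The selected option scores at least as much as $(v',0)$, so $\lambda^{(i)}_{v^{(i)}}\le\lambda^{(i)}_{v'}+\hat w_u$. Also $\mathbb E[\lambda^{(i)}_{v'}]=0$. Since $\eta\le\hat w_u$, (3) yields $\mathbb E\|\lambda^{(M+1)}\|_2^2\le3M\eta\hat w_u$. Summing (1) over $i$ now gives
$$\Big|\Pr[v^{(I)}=v]-\frac1m\Big|=\frac{|\mathbb E\lambda_v^{(M+1)}|}{\eta M}\le\sqrt{\frac{3\hat w_u}{\eta M}}=T^{-3}\le\frac\delta m .$$

**(2) The users' share.** Let $B_u$ be the bid of the node that serves $u$. Let $P_n=w_ne^{y_n-1}$ if peer $n$ is used, and $P_n=0$ otherwise. The saving in slot $t$ is
$$\mathrm{ALG}_t=\sum_uB_u+\sum_nP_n .$$

Just before $u$ selects, let $a_v\ge0$ be the largest bid of a free node holding $v$, and put $s_v=a_v-\lambda_v$. Let $v_1,\dots,v_K$ be the shortlist, and let $v_{K+1}$ be one more independent uniform sample. Define
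$$Z_k=\max_{j\le k}s_{v_j},\qquad A_{u,v}=\max\{Z_K,s_v\}+\lambda_v\ \ge\ a_v\ \ge\ 0 .$$
Thus $A_{u,v}$ is the bid that an additional peer would have to beat to serve $v$, if $v$ were added to the shortlist.

Because the offsets sum to zero,
$$\frac1m\sum_{v\in R_u^t}\mathbb EA_{u,v}=\mathbb EZ_{K+1},\qquad \mathbb EZ_1=\frac1m\sum_{v\in R_u^t}\mathbb Ea_v\ge0 .$$
For $k\le K$, the increment $\mathbb EZ_{k+1}-\mathbb EZ_k$ equals $\mathbb E(s_{v_{K+1}}-Z_k)^+$, which is nonincreasing in $k$. Therefore
$$\mathbb EZ_{K+1}-\mathbb EZ_K\le\frac{\mathbb EZ_K-\mathbb EZ_1}{K-1}\le\frac{\mathbb EZ_K}{K-1}.$$
Since $Z_K=B_u-\lambda_{v^*}$, (2) gives
$$\frac1m\sum_{v\in R_u^t}\mathbb EA_{u,v}\le\frac K{K-1}\Big(\mathbb EB_u+\frac{\eta_u}2\Big). \tag{4}$$

**(3) The peers' share.** Fix a peer $n$ and a set $Q$ of $m\min\{W_{n,t},1\}$ unplaced requests of $O_n$. Condition further on all the offsets and on all ranks other than $y_n$. Let $A^-_{u,v}$ be the value of $A_{u,v}$ in the run without $n$. It does not depend on $y_n$, and Lemma 1 gives $0\le A^-_{u,v}\le A_{u,v}$. For $y\in[0,1]$, define
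$$H(y)=\big|\{(u,v)\in Q:\ A^-_{u,v}<w_n(1-e^{y-1})\}\big|,\qquad \pi(y)=\Pr[n\text{ is used}\mid y_n=y].$$
The key estimate is
$$\mathbb EH(y)\le m\,(1+1/K)\,\pi(y). \tag{5}$$

*Exposing the shortlists.* Set $y_n=y$, so that only the shortlists are random. When a user is processed, sort its unplaced videos by their first available option. Ask of each in turn whether it is shortlisted, and stop at the first positive answer. That video is the selected one, so the answers determine the run.

Call a question a *trial* if the video's first available option uses $n$. Exactly one trial succeeds if $n$ is used, and none succeeds otherwise. After $j$ negative answers for a user, its $K$ samples are independent and uniform on the other $m-j$ videos. Given the past, each trial thus succeeds with probability at least $p=1-(1-1/m)^K$.

The expected number of trials is therefore at most $\pi(y)/p$. The expected number of failed trials is at most
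$$(1/p-1)\,\pi(y)\le(m/K)\,\pi(y).$$
Here we used $(1-1/m)^{-K}\ge1+K/m$ for $m>1$, and $p=1$ for $m=1$.

*Counting the requests.* Suppose that $n$ is never used. Then the runs with and without $n$ make the same selections. If $(u,v)$ is counted by $H(y)$, the option $(v,n)$ is available. By the definition of $A^-_{u,v}$, it scores strictly more than every other available option of $v$, and strictly more than the option that $u$ selected. So $v$ was the subject of a failed trial.

If instead $n$ is used, then $H(y)\le|Q|\le m$. In all cases,
$$H(y)\le m\,\mathbb I(n\text{ is used})+\#\{\text{failed trials}\},$$
which proves (5).

*Integrating over the rank.* For every $A\ge0$,
$$A+\int_0^1w_ne^{y-1}\,\mathbb I\big(A<w_n(1-e^{y-1})\big)\,dy\ge\Gamma w_n,$$
because the integral equals $(\Gamma w_n-A)^+$. Apply this to each $A^-_{u,v}$ with $(u,v)\in Q$, sum, and take expectations. By (5) and $\mathbb EP_n=\int_0^1w_ne^{y-1}\pi(y)\,dy$,
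$$\frac1m\sum_{(u,v)\in Q}\mathbb EA_{u,v}+\Big(1+\frac1K\Big)\mathbb EP_n\ge\Gamma w_n\min\{W_{n,t},1\}.$$

Remove the conditioning on offsets and ranks, and sum over $n$. The sets $Q$ are disjoint, all $A_{u,v}$ are nonnegative, and $1+1/K\le K/(K-1)$. Hence (4) gives
$$\mathbb E[\mathrm{ALG}_t\mid\mathcal H_t]\ge\Big(1-\frac1K\Big)\Gamma\sum_nw_n\min\{W_{n,t},1\}-\frac12\sum_u\eta_u. \tag{6}$$

**(4) Residual loads stay balanced.** Fix $n$, and write $W_t=W_{n,t}$, $\mu=\mu_n=W_1$ and $m=m_t$. We show that
$$\mathbb E\min\{W_t,1\}\ge\mu\Big(1-\frac1T-3\sqrt{K/m}\Big). \tag{7}$$

*One slot.* Let $t<T$. Let $D_u$ indicate that the request placed by $u$ in slot $t$ belongs to $O_n$, and let $D=\sum_uD_u$. Then
$$W_{t+1}=\frac{mW_t-D}{m-1}.$$
Let $x_u$ be the fraction of the unplaced requests of $u$ that belong to $O_n$, so that $\sum_ux_u=W_t$. By (2), $\mathbb E[D_u\mid\mathcal H_t]$ lies between $(1-\delta)x_u$ and $(1+\delta)x_u$.

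For $u<u'$, the event $D_{u'}=1$ requires the shortlist of $u'$ to contain a request of $O_n$. Given $\mathcal H_t$, this has probability at most $Kx_{u'}$ and is independent of $D_u$. Thus
$$\mathbb E[D^2\mid\mathcal H_t]\le(1+\delta)(W_t+KW_t^2).$$
It follows that
$$\big|\mathbb E[W_{t+1}\mid\mathcal H_t]-W_t\big|\le\delta W_t,\qquad
\mathbb E[W_{t+1}^2\mid\mathcal H_t]\le(1+\delta)^2\Big(W_t^2+\frac{W_t+KW_t^2}{(m-1)^2}\Big).$$

*All slots.* The first inequality gives, for every $t\le T$,
$$(1-1/T)\mu\le\mathbb EW_t\le(1+\delta)^{t-1}\mu\le(1+1/T)\mu. \tag{8}$$
Put $q_t=(1+\delta)^{-2(t-1)}\mathbb EW_t^2$. The second inequality gives
$$\mu+Kq_{t+1}\le(\mu+Kq_t)\Big(1+\frac K{(m_t-1)^2}\Big).$$
Since $\sum_{j\ge m}j^{-2}\le1/(m-1)$, we obtain $\mu+Kq_t\le(\mu+K\mu^2)e^{K/(m-1)}$ whenever $m\ge2$.

Inequality (7) is trivial for $m\le K$, so let $m>K\ge2$. Using $e^x-1\le(e-1)x$ on $[0,1]$,
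$$q_t\le\mu^2+\frac32\,\mu\,(e-1)\frac K{m-1}\le\mu^2+\frac{4\mu K}m .$$
Together with (8) and $T\ge8$, this gives
$$\mathbb E(W_t-\mu)^2\le\frac{5\mu}T+\frac{81}{16}\cdot\frac{\mu K}m\le\frac{8\mu K}m .$$
Markov's inequality gives $\Pr[W_t>1]\le9\mu/8$. As $\mu\le1$, the Cauchy–Schwarz inequality yields
$$\mathbb E(W_t-1)^+\le\mathbb E\big[|W_t-\mu|\,\mathbb I(W_t>1)\big]\le3\mu\sqrt{K/m}.$$
Subtracting this from the lower bound in (8) proves (7).

**(5) Summation.** We have $\sum_{m=1}^Tm^{-1/2}\le2\sqrt T$. Also $\frac T2\sum_u\eta_u\le\mathrm{OPT}/T$, because $\hat w_u\le\mathrm{OPT}$ and $\sum_uu^{-2}<2$. By (6) and (7),
$$\mathbb E[\mathrm{ALG}]\ge\Big[\Gamma\Big(1-\frac1K-\frac1T-6\sqrt{K/T}\Big)-\frac1T\Big]\mathrm{OPT}.$$
For $T\ge8$, we have $T^{1/3}\le K\le1.5\,T^{1/3}$ and $1/T\le T^{-1/3}/4$. The bracket is therefore at least $\Gamma-(8.6\,\Gamma+0.25)T^{-1/3}\ge\Gamma-6T^{-1/3}$. ∎

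### 4.3 Algorithm Description

The decision for user $u$ in slot $t$ depends only on users $1,\dots,u$ and slots $1,\dots,t$. We can therefore exchange the loops over slots and users without changing the schedule. Algorithm 1 does so, and it completes each playlist before the next user arrives.

**Algorithm 1: Calibrated Shortlist Ranking (CSR)**

1. Split the peers into unit-capacity copies. For every copy and slot, draw a bid and mark the copy free.
2. When user $u$ arrives, set $R_u^1=R_u$. For $t=1,\dots,T$:
   - Compute $\lambda_u^t$ by $M_u$ rehearsals, using the stored pairs $(R_{u'}^t,\lambda_{u'}^t)$ for $u'<u$. Store $(R_u^t,\lambda_u^t)$.
   - Draw a shortlist and select an option $(v,n)$, using the actual bids and free peers of slot $t$.
   - Place $v$ in slot $t$ on node $n$. If $n$ is a peer, mark it busy in that slot.
   - Set $R_u^{t+1}=R_u^t\setminus\{v\}$.
3. Issue the playlist, and return to step 2 for the next user.

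### 4.4 Complexity Analysis

We count real operations, random draws and cache lookups at unit cost. One selection takes $O(KN')$ time, so one rehearsal for user $u$ takes $O(uKN'+T)$ time. There are $TM_u$ rehearsals, and the playlist is produced in $O(T^{10}u^3N')$ time. This is polynomial but not practical, and we have not optimized it.

## 5. Performance Evaluation

We now compare CSR with the limits of online algorithms and with two simpler designs. The comparison is analytical and concerns the worst case over users, peers and caches.

### 5.1 Evaluation Setup

The hard instances have $N$ peers of capacity $d$ and saving $1$, with $N\to\infty$ for fixed $d$ and $T$. For each nonempty set of peers, the library contains $T$ videos cached at exactly that set. The caches are thus large, but they are fixed and known in advance. In every hard instance, the offline optimum offloads all requests.

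### 5.2 Comparative Algorithms

**Slot Balance.** This deterministic algorithm applies the load discounts of [5, 7] to the unsplit peers. For a peer of capacity $d$, define
$$\psi(j)=1-\Big(\frac d{d+1}\Big)^{d-j},\qquad \phi(j)=j+d\,\psi(j),\qquad 0\le j\le d .$$
The function $\psi$ is decreasing, $\psi(d)=0$, and
$$\phi(j+1)-\phi(j)=\psi(j)\qquad(j<d). \tag{9}$$
Write $\psi_n$ for the function with $d=d_n$. If peer $n$ has load $j$ in slot $t$, using it there has weight $w_n\psi_n(j)$. The CDN has weight zero. Each user receives a feasible playlist of maximum weight, found by a bipartite matching of videos to slots.

**Random Ordering with Two Bids (ROTB).** Each user receives an independent, uniformly random order. In each slot, each unit-capacity copy $n$ independently bids $\frac{11}{20}w_n$ with probability $\frac25$, and $\frac5{12}w_n$ otherwise. Each video goes to the free copy with the highest bid that caches it, with ties broken by a fixed order. If there is no such copy, it goes to the CDN.

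### 5.3 Analytical Results

#### 5.3.1 Impact of Online Arrivals

The triangular instance of [2] carries over directly.

**Theorem 2.** *For every $T$ and $d$, no online algorithm has competitive ratio above $1-1/e$ on peers of capacity $d$, even in the flow relaxation.*

*Proof.* Label the peers $1,\dots,N$ by a hidden uniform permutation. In phase $i=1,\dots,N$, each of $d$ users requests the $T$ videos cached at exactly peers $i,\dots,N$. Peer $i$ can serve all of phase $i$, so $\mathrm{OPT}=NdT$.

During phase $i$, the labels of peers $i,\dots,N$ are uniformly random given what the server has seen. Each therefore receives at most $dT/(N-i+1)$ requests of that phase in expectation. Hence
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac1N\sum_{j=1}^N\min\Big\{1,\sum_{i\le j}\frac1{N-i+1}\Big\}\longrightarrow\int_0^1\min\{1,-\ln(1-x)\}\,dx=\Gamma .$$
Some fixed labeling does no better than this average. ∎

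Theorems 1 and 2 show that, for every $d$, the optimal randomized ratio tends to $1-1/e$ as $T\to\infty$.

#### 5.3.2 Impact of Randomization

The next theorem combines the analysis of [5] with a pigeonhole argument of the kind used for online edge coloring in [9].

**Theorem 3.** *For every $T$, Slot Balance is $\big(1-(1+1/d)^{-d}\big)$-competitive when all capacities are at least $d$. For every $T$ and $d$, no deterministic algorithm has a larger ratio on peers of capacity $d$.*

*Proof.* **(1) The guarantee.** Let $L_{n,t}$ and $o_{n,t}\le d_n$ be the final loads under Slot Balance and under the optimum. Each user could take its playlist from the optimum, with full peers replaced by the CDN. The replacement loses no weight, since $\psi_n(d_n)=0$. Weights only decrease over time, so summing over the users gives
$$\sum_{n,t}w_n\sum_{j<L_{n,t}}\psi_n(j)\ge\sum_{n,t}w_no_{n,t}\psi_n(L_{n,t}).$$
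By (9), the inner sum on the left equals $L_{n,t}-d_n\big(\psi_n(0)-\psi_n(L_{n,t})\big)$. Thus
$$\mathrm{ALG}\ge\sum_{n,t}w_n\Big[o_{n,t}\psi_n(L_{n,t})+d_n\big(\psi_n(0)-\psi_n(L_{n,t})\big)\Big]\ge\sum_{n,t}w_no_{n,t}\psi_n(0).$$
Finally, $\psi_n(0)\ge1-(1+1/d)^{-d}$.

**(2) The limit.** All peers start *active*. A round begins by choosing $dT+1$ active peers with the same load vector $(\ell_1,\dots,\ell_T)$. Then $d$ users arrive. Each requests the $T$ videos cached at exactly those chosen peers that have received no request in this round. At least one chosen peer receives no request in the whole round. Retire one such peer. Offline, it can serve the entire round.

Let $\Phi$ be the total load of the retired peers, plus the sum of $\phi(\text{load})$ over all active peers and slots. By (9), each user increases $\Phi$ by at most $\sum_t\psi(\ell_t)$. The retirement decreases $\Phi$ by $d\sum_t\psi(\ell_t)$. So no round increases $\Phi$, and at the end
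$$\mathrm{ALG}\le\Phi\le NTd\,\psi(0).$$
Rounds can continue while more than $dT(d+1)^T$ peers are active. Hence $\mathrm{OPT}\ge dT\big(N-dT(d+1)^T\big)$. Letting $N\to\infty$ bounds the ratio by $\psi(0)=1-(1+1/d)^{-d}$. ∎

At the default values $d=2$ and $T=10$ of [1], the best deterministic ratio is $5/9\approx0.556$. Balance achieves $0.623$ in the corresponding flow relaxation.

#### 5.3.3 Impact of Video Ordering

Under random ordering, each slot is an online matching problem with independent random requests. It resembles online matching with stochastic rewards [14, 15], but the randomness is revealed before the decision and the benchmark is the flow optimum.

**Theorem 4.**

*(i) ROTB is $0.53$-competitive for every $T$ and all capacities and costs.*

*(ii) Let $d=1$, $T\ge2$ and $\kappa=(1-1/T)^T$. Suppose that each user's order is uniformly random and independent of all earlier events. Then no online assignment of peers has ratio above*
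$$1-(1-\kappa)\exp\Big(-\frac{1-2\kappa}{1-\kappa}\Big),$$
*which tends to $0.5838\ldots$ as $T\to\infty$.*

*Proof.* **(1) The guarantee.** A fixed slot of ROTB is the selection process of Section 4.1 on the full sets $R_u$, with $K=1$, zero offsets and the new bids. Use $O_n$, $\mu_n$, $B_u$ and $a_v$ as before, writing $a_{u,v}$ to show the user. Let $P_n=w_n-b_n$ if $n$ is used, and $0$ otherwise. Since $\mathbb EB_u=\frac1T\sum_v\mathbb Ea_{u,v}$, it suffices to prove
$$\frac1T\sum_{r\in O_n}\mathbb Ea_r+\mathbb EP_n\ge0.53\,w_n\mu_n \tag{10}$$
and then sum over peers and slots.

Scale so that $w_n=1$, and fix the other bids. Couple the two runs in which $n$ bids $\frac{11}{20}$ and $\frac5{12}$ by using the same orders. Let $\sigma\in\{0,1,2\}$ count the runs in which $n$ has been used so far. By Lemma 1, $n$ is used no later with the higher bid than with the lower one.

For $z\in[0,1]$ and $s=(z-\frac12)^+$, define
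$$f_0(z)=0.55z-0.08s^2,\qquad f_1(z)=0.18+0.4z-0.2s^2,\qquad f_2(z)=0.53 .$$
These functions are concave and differentiable. They satisfy $f_0\le f_1\le f_2$, with equality at $z=1$. For the final state $\sigma$, the value $f_\sigma(0)$ is the average of $P_n$ over the two bids.

When user $u$ arrives in state $\sigma$, consider a request $r=(u,v)\in O_n$. Let $\bar a_r$ be the average of $a_r$ over the two runs, with weights $\frac25$ and $\frac35$. Let $\sigma_r$ be the next state if $v$ is the user's video in this slot. We claim that
$$f_\sigma'(z)\le\bar a_r+f_{\sigma_r}(z)-f_\sigma(z)\qquad(0\le z\le1). \tag{11}$$
This is trivial for $\sigma=2$. The other cases use $z\le\frac12+s$.

- If $\sigma=\sigma_r=0$, another free peer beats the higher bid. So $\bar a_r\ge0.55\ge f_0'$.
- If $\sigma=0<\sigma_r$, then $n$ is free in both runs, so $\bar a_r\ge0.47$. Moreover, $0.47+f_1-f_0-f_0'\ge(\frac12-s)(0.05+0.12s)\ge0$.
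- If $\sigma=\sigma_r=1$, another peer beats the lower bid, and by Lemma 1 it is free in both runs. So $\bar a_r\ge\frac5{12}\ge f_1'$.
- If $\sigma=1$ and $\sigma_r=2$, then $\bar a_r\ge\frac35\cdot\frac5{12}=0.25$. Moreover, $0.25+f_2-f_1-f_1'\ge0.2s^2\ge0$.

Suppose that $u$ owns $xT$ requests of $O_n$ and that later users own $zT$. Each video of $u$ falls in this slot with probability $1/T$, and no video decreases the state. Let $\sigma^+$ be the next state. By (11) and concavity, given the past,
$$\frac1T\sum_{v:(u,v)\in O_n}\bar a_{u,v}+\mathbb Ef_{\sigma^+}(z)\ge f_\sigma(z)+xf_\sigma'(z)\ge f_\sigma(z+x).$$
Telescoping over the users bounds the left side of (10) below by $f_0(\mu_n)$. Concavity gives $f_0(\mu_n)\ge0.53\mu_n$.

**(2) The limit.** Fix $\ell\in(0,1)$, and stop the instance of Theorem 2 after $k=\lfloor(1-e^{-\ell})N\rfloor$ phases. Arrange peers $k+1,\dots,N$ in a cycle. For each of the $N-k$ arcs of $T$ consecutive peers, add a user who requests, for each peer of the arc, one video cached only there. Offline, the $j$-th video of every arc goes in slot $j$, so $\mathrm{OPT}=NT$.

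After the $k$ phases, the expected idle fraction of the slots of these peers is at least $1-\ell-o(1)$. Each of them is then requested by $T$ different users. An idle slot therefore stays idle with probability at least $\kappa$. As $N\to\infty$, the ratio is at most
$$\int_0^{1-e^{-\ell}}-\ln(1-x)\,dx+e^{-\ell}\big(1-\kappa(1-\ell)\big)=1-e^{-\ell}\big(\ell+\kappa(1-\ell)\big).$$
Choose $\ell=(1-2\kappa)/(1-\kappa)$. ∎

Thus, with unit capacities, random ordering cannot approach $1-1/e$. The bound of Theorem 1 is asymptotic, however. It exceeds $0.53$ only for $T$ above roughly $2\times10^5$, so Theorems 3 and 4(i) give our best guarantees at practical playlist lengths.

#### 5.3.4 Impact on the Delivery Cost

Suppose that every peer charges $c>0$, and let $C^*\ge cUT$ be the optimal cost. An $\alpha$-competitive algorithm has expected cost at most
$$\alpha C^*+(1-\alpha)c_0UT\le\big(\alpha+(1-\alpha)c_0/c\big)\,C^* .$$
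Our hard instances have $C^*=cUT$, so the impossibility results transfer by the same formula. Take $c_0/c=5$, as in [1], and $d=1$. The best deterministic cost ratio is then $3$ for every $T$. The best randomized cost ratio is at most $2.88$ for every $T$, and it tends to $1+4/e\approx2.47$.

## 6. Conclusion

We asked whether the time slots of OVOTS remain free when playlists are issued online. In terms of the worst-case competitive ratio, they become free for a randomized server as playlists grow: CSR approaches the ratio $1-1/e$ of the flow relaxation, even with unit-capacity peers. A deterministic server has the same optimal ratio with $T$ slots as with one.

For fixed $T\ge2$, our results place the optimal randomized ratio between $\max\{0.53,\ 1-(1+1/d)^{-d},\ 1-1/e-6T^{-1/3}\}$ and $1-1/e$. Whether it equals $1-1/e$ remains open. So does the extension of Theorem 1 to users whose playback horizons overlap only in part.
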